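\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}

\begin{document}

\begin{center}
{\LARGE A Short Proof of the Sample Complexity Bound of the CombGapE Algorithm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
We revisit the CombGapE algorithm of Nakamura and Sugiyama for real-valued combinatorial pure exploration, and give a short, self-contained proof of its sample complexity bound. One direct chain of inequalities replaces the three arguments by contradiction in the original proof. The hypotheses, the algorithm and the bound are unchanged. The bound contains a constant $C$, which depends on the confidence parameter $\delta$ in the original proof but not in the original statement; we show that this dependence is necessary. For a wider confidence bound, the same proof gives both correctness and a sample complexity logarithmic in $1/\delta$.

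\section{Introduction}
In pure exploration of a stochastic multi-armed bandit (MAB), a player samples $d$ unknown distributions in order to answer a question about their mean vector $\bmu$. A common question is which member of a finite set $\mathcal{A}\subset\mathbb{R}^d$ solves
\[
\text{maximize}\quad \bmu^{\top}\bpi \qquad \text{subject to}\quad \bpi\in\mathcal{A}.
\]
Paths and matchings are described by binary vectors $\bpi$, whereas transport plans and knapsack solutions need general ones. The general problem is called real-valued combinatorial pure exploration (R-CPE-MAB).

\citet{NS2023} proposed the CombGapE algorithm for this problem. Their main result, Theorem 4.2 of that paper, bounds its stopping time with probability at least $1-\delta$. In this paper, we give a simpler proof of that result. We use two facts. The actions compared in a round are both within two confidence widths of optimal. The pulled arm has been sampled at most about inversely to the variance of that comparison. When these facts are combined, the variance cancels and a bound on the number of pulls remains.

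Section \ref{sec:problem} fixes the notation. Section \ref{sec:arm} treats the confidence bounds and the arm selection strategy. Section \ref{sec:analysis} states the algorithm and the results, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:conc}--\ref{app:main} contain the whole proof of the main theorem.

\medskip
\noindent\textbf{Related Works and the Location of this Work}

\textbf{Gap-Based Exploration.} Comparing a leader with an optimistic challenger goes back to LUCB \citep{Kalyanakrishnan2012} and UGapE \citep{Gabillon2012}. \citet{Xu2018} carried the idea to linear bandits with LinGapE, on which CombGapE is modeled, and \citet{Reda2021} gave a unified analysis of this family. The sample complexity bounds in the last two works do not cover the greedy sampling rule, which is the rule CombGapE uses.

\textbf{Combinatorial Pure Exploration.} \citet{Chen2014} studied binary action sets. The R-CPE-MAB is a case of the transductive linear bandit of \citet{Fiez2019}. \citet{NS2024} gave lower bounds for it and analyzed a Thompson sampling algorithm. For CombGapE itself, the only proof we know is that of \citet{NS2023}.

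\medskip
\noindent\textbf{Contribution of this Work}

We prove the bound for the original algorithm in Theorem \ref{thm:main}. One point about the statement needs care. \citet{NS2023} describe their constant $C$ twice: at the end of their proof it may depend on $\delta$ and on $K=|\mathcal{A}|$, while the statement of the theorem lists neither. We prove the first version and remove the dependence on $K$. The version without dependence on $\delta$ is false (Proposition \ref{prop:counter}). Finally, Theorem \ref{thm:wide} obtains the intended rate in $\delta$ by widening the confidence bound.

\section{Problem Formulation}\label{sec:problem}
There are $d\geq2$ arms, indexed by $[d]=\{1,\ldots,d\}$. The $n$-th pull of arm $s$ returns $X_{s,n}$. These variables are independent, and those of arm $s$ have a common $R$-sub-Gaussian distribution with mean $\mu_s$:
\[
\mathbb{E}\exp\bigl(\lambda(X_{s,n}-\mu_s)\bigr)\leq\exp(R^2\lambda^2/2)\qquad\text{for all }\lambda\in\mathbb{R}.
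\]
Put $S_{s,n}=\sum_{m=1}^n(X_{s,m}-\mu_s)$. Let $T_s(t)$ count the pulls of arm $s$ before round $t$, and let $\hat\mu_s(t)$ be the average of their rewards. The sample complexity $\tau$ is the round in which the algorithm stops.

The set $\mathcal{A}=\{\bpi^1,\ldots,\bpi^K\}$ consists of $K\geq2$ distinct vectors, among which $\bpi^*=\bpi^{a^*}$ is the unique maximizer of $\bmu^\top\bpi$. We write $\Delta_{kl}=\bmu^\top(\bpi^k-\bpi^l)$ and $\hat\Delta_{kl}(t)=\hat{\bmu}(t)^\top(\bpi^k-\bpi^l)$. With $\bpi,\bpi'$ ranging over $\mathcal{A}$, the parameters in the bound are
\begin{gather*}
\Delta_{(s)}=\min_{\bpi:\,\pi_s\neq\pi^*_s}\frac{\bmu^\top(\bpi^*-\bpi)}{|\pi^*_s-\pi_s|},
\qquad
V_s=\max_{\bpi,\bpi':\,\pi_s\neq\pi^*_s}\frac{|\pi_s-\pi'_s|\,\|\bpi-\bpi'\|_1}{|\pi^*_s-\pi_s|^2},\\
A=\max_{s,u,\bpi,\bpi':\,\pi_s\neq\pi'_s}\frac{|\pi_u-\pi'_u|}{|\pi_s-\pi'_s|}\geq1,
\qquad
h=8R^2\sum_{s=1}^d\frac{V_s}{\Delta_{(s)}^2}>0 .
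\end{gather*}
If all actions agree in coordinate $s$, we read $V_s/\Delta_{(s)}^2$ as $0$. The ``arg max'' in the definition of $\Delta_{(s)}$ in \citet{NS2023} is a misprint: their proof uses the minimum, as does the definition in \citet{NS2024}.

\section{The Arm Selection Strategy}\label{sec:arm}
In this section, we first explain why the original concentration statement has to be replaced. We then state one proposition on the confidence bounds and one on the arm selection strategy.

\subsection{Limitation of the Existing Analysis}
For a positive nondecreasing function $\ell$ and a round $t>d$, define
\[
v_{kl}(t)=\sum_{s=1}^d\frac{(\pi^k_s-\pi^l_s)^2}{T_s(t)},
\qquad
\beta_{kl}(t)=R\sqrt{2\,v_{kl}(t)\,\ell(t)} .
\]
The confidence width of \citet{NS2023} is the case $\ell=\ell_0$, where
\[
\ell_0(t)=\frac14\log\frac{2K^2t^2}{\delta}.
\]
We call a round $t$ with $d<t\leq\tau$ \emph{good} if $|\hat\Delta_{kl}(t)-\Delta_{kl}|\leq\beta_{kl}(t)$ for all $k,l\in[K]$, and \emph{bad} otherwise.

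The original analysis takes the probability that some round is bad to be at most $\delta$. However, the sub-Gaussian tail bound for fixed counts is $2e^{-\ell_0(t)}$, whereas that analysis uses $2e^{-4\ell_0(t)}$. Moreover, the counts $T_s(t)$ depend on the rewards. Appendix \ref{app:counter} gives an instance on which the claim fails.

\subsection{Confidence Bounds and the Arm Selection Strategy}
The original widths do become valid after an initial period. For $\eta\in(0,1)$, let $t_0=t_0(d,\eta)$ be the largest integer $t\geq1$ with
\[
\log t<4d\log\frac{4d\log_2^2(2t)}{\eta}.
\]
It exists because $t=1$ qualifies and the right-hand side is $O(\log\log t)$.

\begin{proposition}\label{prop:conc}
Let $\ell=\ell_0$. With probability at least $1-\eta$, no round $t>t_0(d,\eta)$ is bad.
\end{proposition}
The proof is in Appendix \ref{app:conc}.

To compare two actions with difference $\by$, CombGapE pulls an arm
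\begin{equation}\label{eq:rule}
p\in\argmax_{s\in[d]}\frac{y_s^2}{T_s(T_s+1)},
\end{equation}
which gives the largest one-step decrease of $\sum_s y_s^2/T_s$. We need only the following property of this rule.

\begin{proposition}\label{prop:rule}
Let $\by$ be the difference of two distinct actions, let $T_1,\ldots,T_d\geq1$, and let $p$ satisfy \eqref{eq:rule}. Then $y_p\neq0$ and
\[
(T_p+1-A)\sum_{s=1}^d\frac{y_s^2}{T_s}\leq|y_p|\,\|\by\|_1 .
\]
\end{proposition}
The proof is in Appendix \ref{app:rule}.

\section{CombGapE Algorithm and Theoretical Analysis}\label{sec:analysis}
In this section, we recall the algorithm, state its guarantees, and compare our proof with earlier ones.

\subsection{CombGapE Algorithm}
With $\ell=\ell_0$, Algorithm \ref{alg} is exactly the algorithm of \citet{NS2023}. We call $i(t)$ the leader and $j(t)$ the challenger. Ties may be broken arbitrarily.

\begin{algorithm}[ht]
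\caption{CombGapE \citep{NS2023}}\label{alg}
\begin{algorithmic}[1]
\STATE In rounds $1,\ldots,d$, pull each arm once
\FOR{$t=d+1,d+2,\ldots$}
\STATE $i(t)\leftarrow\argmax_{i\in[K]}\hat{\bmu}(t)^\top\bpi^i$
\STATE $j(t)\leftarrow\argmax_{j\in[K]}\{\hat\Delta_{j\,i(t)}(t)+\beta_{j\,i(t)}(t)\}$, with maximum value $B(t)$
\STATE If $B(t)\leq0$, stop and return $\bpi^{i(t)}$
\STATE Pull the arm given by \eqref{eq:rule} for $\by=\bpi^{j(t)}-\bpi^{i(t)}$ and $T_s=T_s(t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Sample Complexity and Accuracy}
The main theorem is the following. We allow its failure probability $\eta$ to differ from the input $\delta$ of the algorithm.

\begin{theorem}\label{thm:main}
Let $\delta,\eta\in(0,1)$, and run Algorithm \ref{alg} with $\ell=\ell_0$ on any instance as in Section \ref{sec:problem}. With probability at least $1-\eta$,
\begin{equation}\label{eq:main}
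\tau\leq 8R^2\sum_{s=1}^d\frac{V_s}{\Delta_{(s)}^2}\log\left(\frac{2K^2C^2}{\delta}\right)+Ad,
\end{equation}
where $C^2=h\exp\bigl((Ad+2t_0(d,\eta)+2)/h\bigr)$.
\end{theorem}
The proof is in Appendix \ref{app:main}. The choice $\eta=\delta$ gives Theorem 4.2 of \citet{NS2023}, with $C$ determined by $R$, $\{V_s\}$, $\{\Delta_{(s)}\}$, $A$, $d$ and $\delta$.

The original proof works on the event that no round is bad. On that event our proof applies with $t_0=0$, so \eqref{eq:main} holds with $C$ free of both $K$ and $\delta$. In fact, it gives
\[
\tau-1\leq 2R^2\sum_{s=1}^d\frac{V_s}{\Delta_{(s)}^2}\log\left(\frac{2K^2\tau^2}{\delta}\right)+Ad,
\]
which is the original implicit bound on the number of pulls, with $2$ in place of $8$.

For fixed $\eta$, the bound \eqref{eq:main} is logarithmic in $1/\delta$. For $\eta=\delta$ it is much weaker, because $t_0(d,\delta)$ grows like a power of $1/\delta$. We have not optimized this power, but the next proposition shows that no proof can remove it.

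\begin{proposition}\label{prop:counter}
Let $\ell=\ell_0$. There is a fixed instance on which $\Pr[\tau>\delta^{-1/4}]>\delta$ for all small $\delta$. Hence \eqref{eq:main} cannot hold with probability $1-\delta$ for a constant $C$ independent of $\delta$. There is also a fixed instance on which, for all small $\delta$, the output is wrong with probability greater than $\delta$.
\end{proposition}
The proof is in Appendix \ref{app:counter}. By the last assertion, the accuracy guarantee in Theorem 4.1 of \citet{NS2023} also needs a wider confidence bound. A single change repairs both accuracy and the rate.

\begin{theorem}\label{thm:wide}
Let $\delta\in(0,1)$, and run Algorithm \ref{alg} with $\ell(t)=\log(2K^2t^{d+1}/\delta)$. With probability at least $1-\delta$, it returns $\bpi^*$ and \eqref{eq:main} holds with
\[
C=e^{1/(2h)}M^{d+1},\qquad M=h\left(\log\frac{2K^2}{\delta}+d+1\right)+Ad+1 .
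\]
On a fixed instance, this bound is $h\log(1/\delta)+O(\log\log(1/\delta))$ as $\delta\to0$.
\end{theorem}
The proof is in Appendix \ref{app:wide}.

\subsection{Comparison with Existing Works}
\citet{NS2023} argue in two stages. Their Lemma F.1 shows that the leader is optimal whenever a heavily sampled arm is pulled; this is done by contradiction, in two cases. Their Lemma F.2 uses that fact in a third contradiction, with the stopping rule. Each of the three arguments substitutes a threshold for $T_p(t)$ into an estimate of the confidence width.

Our Lemma \ref{lem:pull} replaces all three, and it never asks whether the leader is optimal. The step of adding two confidence bounds already occurs in the second case of their Lemma F.1. Our observation is that it controls the leader and the challenger together, so the other arguments can be dropped. Proposition \ref{prop:rule} refines the inequality that opens their proof of Lemma F.1. It is linear in $T_p$, so the variance cancels without any square root being estimated, and it accounts for the final pull of each arm.

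The other ingredients are standard. Bounding both gaps by the width is the approach of \citet{Xu2018} and \citet{Reda2021}, whose lemmas give three widths where we need two. Counting each arm at its last pull is the usual way to finish such analyses \citep{Gabillon2012,Xu2018}. Proposition \ref{prop:conc} is the dyadic argument behind finite-time laws of the iterated logarithm; see, for example, \citet{Jamieson2014}. A term of order $d\log t$, as in Theorem \ref{thm:wide}, also appears in the confidence bounds that \citet{Xu2018} use for adaptive sampling.

\section{Conclusion}\label{sec:conclusion}
We derived the sample complexity bound of CombGapE from one inequality that holds at every pull made in a good round. For the original confidence width, this proves the bound with a constant that necessarily depends on the failure probability. For a wider one, it proves the bound with the intended rate, together with correctness.

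\appendix

\section{Proof of Proposition \ref{prop:conc}}\label{app:conc}
We use the maximal form of Hoeffding's inequality \citep[Theorem 9.2]{LS2020}: if $S_n$ are the partial sums of independent centered $R$-sub-Gaussian variables, then $\Pr[\max_{n\leq N}S_n^2\geq2R^2Nx]\leq2e^{-x}$ for all $N\geq1$ and $x>0$.

\begin{proof}
Let $x_m=\log(4dm^2/\eta)$. Outside an event of probability at most $d\sum_{m\geq1}2e^{-x_m}<\eta$, we have $S_{s,n}^2\leq2R^22^mx_m$ for all $s$, all $m\geq1$ and all $n\leq2^m$.

Consider a round $t>\max\{t_0,d\}$. Take $n=T_s(t)$ and $m=\lfloor\log_2(2n)\rfloor$, so that $n<2^m\leq2n$ and $m\leq\log_2(2t)$. By the definition of $t_0$,
\[
T_s(t)\,(\hat\mu_s(t)-\mu_s)^2=\frac{S_{s,n}^2}{n}\leq4R^2x_m\leq\frac{R^2\log t}{d}.
\]
Since $\log t\leq2\ell_0(t)$, the Cauchy--Schwarz inequality gives, for all $k,l$,
\[
(\hat\Delta_{kl}(t)-\Delta_{kl})^2\leq v_{kl}(t)\sum_{s=1}^dT_s(t)\,(\hat\mu_s(t)-\mu_s)^2\leq\beta_{kl}(t)^2. \qedhere
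\]
\end{proof}

\section{Proof of Proposition \ref{prop:rule}}\label{app:rule}
\begin{proof}
Since $\by\neq\boldsymbol{0}$, the maximum in \eqref{eq:rule} is positive, so $y_p\neq0$. Fix $s$ with $y_s\neq0$ and put $r=|y_p/y_s|\leq A$. By \eqref{eq:rule} and $A\geq1$,
\[
T_p(T_p+1)\leq rT_s\,(rT_s+r)\leq(rT_s+A-1)(rT_s+A).
\]
As $z(z+1)$ increases for $z\geq0$, we get $T_p+1-A\leq rT_s$. Multiply by $y_s^2/T_s$ and sum over these $s$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The following lemma holds for every choice of $\ell$.

\begin{lemma}\label{lem:pull}
If arm $p$ is pulled in a good round $t$, then
\[
T_p(t)+1\leq A+8R^2\ell(t)\frac{V_p}{\Delta_{(p)}^2}.
\]
\end{lemma}
\begin{proof}
We omit $t$ from the notation and put $\by=\bpi^j-\bpi^i$, $v=v_{ji}$ and $\beta=\beta_{ji}$. Since $B>0$, we have $j\neq i$, so $v>0$. Goodness and the choices of $j$ and $i$ give, in that order,
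\begin{equation}\label{eq:optimism}
\Delta_{a^*i}\leq\hat\Delta_{a^*i}+\beta_{a^*i}\leq\hat\Delta_{ji}+\beta\leq\beta .
\end{equation}
Goodness also gives $\Delta_{ij}\leq\beta-\hat\Delta_{ji}$. Adding this to $\Delta_{a^*i}\leq\hat\Delta_{ji}+\beta$, we obtain $\Delta_{a^*j}\leq2\beta$. Thus $0\leq\Delta_{a^*k}\leq2\beta$ for both $k\in\{i,j\}$.

As $y_p\neq0$, one of these $k$ has $\pi^k_p\neq\pi^*_p$. For this $k$, Proposition \ref{prop:rule}, the definitions of $V_p$ and $\Delta_{(p)}$, and the identity $(2\beta)^2=8R^2\ell v$ yield
\[
(T_p+1-A)\,v
\leq|y_p|\,\|\by\|_1
\leq V_p\,|\pi^*_p-\pi^k_p|^2
\leq\frac{V_p}{\Delta_{(p)}^2}\,\Delta_{a^*k}^2
\leq\frac{V_p}{\Delta_{(p)}^2}\,8R^2\ell\,v .
\]
Divide by $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that no round after $t_0$ is bad, and fix an integer $t$ with $d<t\leq\tau$. Consider the last pull of each arm before round $t$. The arms last pulled by round $t_0$ account for at most $t_0$ pulls in total. Every other arm $s$ was last pulled in the initialization or in a good round. It therefore has $T_s(t)\leq A+8R^2\ell(t)V_s/\Delta_{(s)}^2$, by $A\geq1$, Lemma \ref{lem:pull} and the monotonicity of $\ell$. Summing over the arms,
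\begin{equation}\label{eq:count}
t-1\leq h\,\ell(t)+Ad+t_0 .
\end{equation}
For $\ell=\ell_0$, the inequality $\log t\leq\log h+t/h$ gives
\[
h\,\ell_0(t)\leq\frac h4\log\frac{2K^2}{\delta}+\frac h2\log h+\frac t2 .
\]
Substituting this into \eqref{eq:count} and solving for $t$,
\[
t\leq\frac h2\log\frac{2K^2}{\delta}+h\log h+2(Ad+t_0+1)\leq h\log\frac{2K^2C^2}{\delta}+Ad .
\]
This bounds every round that the algorithm reaches, so $\tau$ is finite and satisfies \eqref{eq:main}. By Proposition \ref{prop:conc}, our supposition holds with probability at least $1-\eta$.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}
\begin{proof}
Take $d=3$, $R=1$, and let $\mathcal{A}=\{\be_1,\be_2,\be_3\}$ be the standard basis. Arm $1$ has distribution $\mathcal{N}(1,1)$, and arms $2$ and $3$ always return $0$. Let $\delta$ be small enough that $N=\lceil\delta^{-1/4}\rceil\geq4$, and put $L=\log(18N^2/\delta)$. In rounds $4,\ldots,N$ we have $v_{kl}(t)\leq2$, so every width is at most $\sqrt L$.

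Let $F$ be the event $X_{1,1}<-\sqrt L$. As $\delta\to0$, we have $L=(3/2+o(1))\log(1/\delta)$, and the Gaussian tail gives
\[
\Pr[F]=e^{-(1/2+o(1))L}=\delta^{3/4+o(1)}>\delta .
\]

Suppose that $F$ occurs and that the algorithm reaches a round $t\in\{4,\ldots,N\}$ with $T_1(t)=1$. The leader $i$ is then $2$ or $3$. The index $\hat\Delta_{ji}+\beta_{ji}$ is negative for $j=1$ and positive for the member of $\{2,3\}$ other than $i$. So the algorithm continues and pulls arm $2$ or $3$. By induction, $\tau>N$ on $F$. For a constant $C$ independent of $\delta$, the right-hand side of \eqref{eq:main} is $O(\log(1/\delta))$, which is less than $N$ for small $\delta$.

For the last assertion, remove $\be_3$ from $\mathcal{A}$. The widths in round $4$ are still at most $\sqrt L$. On $F$, the leader in that round is $2$ and $B(4)=0$, so the algorithm returns the suboptimal action $\be_2$.
\end{proof}

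\section{Proof of Theorem \ref{thm:wide}}\label{app:wide}
\begin{proof}
Fix $t>d$, a difference $\by$ of two distinct actions, and positive integers $n_1,\ldots,n_d$ with sum $t-1$. By independence, $\sum_sy_sS_{s,n_s}/n_s$ is sub-Gaussian with parameter $R\sqrt v$, where $v=\sum_sy_s^2/n_s$. Its absolute value therefore exceeds $R\sqrt{2v\ell(t)}$ with probability at most $2e^{-\ell(t)}=\delta/(K^2t^{d+1})$. There are at most $K^2$ differences and $t^{d-1}$ count vectors. Hence the probability that some round is bad is at most $\sum_{t>d}\delta/t^2<\delta$.

Suppose that no round is bad. Then \eqref{eq:count} holds with $t_0=0$. Since $\max\{1,\log t\}\leq\sqrt t$, it gives $t\leq M\sqrt t$ for every round $t>d$ that is reached, so $\tau\leq M^2$. Applying \eqref{eq:count} once more,
\[
\tau\leq h\,\ell(M^2)+Ad+1=h\log\frac{2K^2C^2}{\delta}+Ad .
\]
In round $\tau$, the first two inequalities of \eqref{eq:optimism} give $\Delta_{a^*i(\tau)}\leq B(\tau)\leq0$, so the output is $\bpi^*$.
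\end{proof}

\end{document}
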